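# Joint Tails of the Expxorcist: A Sharp Gaussian Bound and Two Families of Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical models with conditional exponential densities have been proposed as an alternative to the Gaussian copula for fat-tailed data. We ask whether they can make two variables extreme at the same time. In the interior of the natural parameter space they have no tail dependence, whatever the sufficient statistics and base measures. For pairwise models with monotone statistics we prove a sharp bound: no joint tail exponent is heavier than that of the bivariate Gaussian at the same relative distance from the boundary. On the boundary tail dependence does occur, and we classify the tail limits of full support. They are the Hüsler–Reiss models and exactly one further family, which lives on bipartite graphs.

## 1 Introduction

Consider a random vector $X=(X_1,\dots,X_p)$, $p\ge2$, indexed by the nodes of a graph $G=(V,E)$. If each variable given the others follows a one-parameter exponential family, the joint density has a product-interaction form [4, 15]. Suggala, Kolar and Ravikumar [13] let the sufficient statistics be arbitrary functions and call the resulting class the *Expxorcist*. They also introduce *exponential family MRF copulas*, which extend the Gaussian copula of the nonparanormal [9].

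Fat-tailed financial returns are the application in [13]. The marginal tails of a copula model can be anything, but its *joint* tails are fixed by the copula. The Gaussian copula has no tail dependence [12]. With correlation $\rho$, both variables exceed their upper $\varepsilon$-quantiles with probability $\varepsilon^{1/\eta+o(1)}$, where $\eta=(1+\rho)/2$ [8]. We ask how much of this limitation disappears when the Gaussian is replaced by an arbitrary exponential family.

Three lines of work come close to this question. The first computes $\eta$ from the limiting shape of a density, when such a shape exists and is known [10]. This requires control of the marginals, which are intractable for a general MRF. The second derives the extremes of Markov trees and block graphs from assumed limits on each clique [11, 1]. The third builds graphical models directly on the limit [5], where the Hüsler–Reiss family [6] plays the role of the Gaussian.

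The closest result belongs to the third line. Lalancette [7] shows, under a technical requirement on the model, that a pairwise interaction family of multivariate Pareto densities in dimension at least three must be Hüsler–Reiss. There the pairwise form is an assumption on the limit. We assume it for the data, and have to find out whether a tail dependent limit is possible and what form it takes.

We give three answers, none of which needs smoothness or regular variation of the base measures.

- At interior parameters, $\eta<1$ for every pair of nodes in every Expxorcist model (Theorem 2).
- For pairwise models with monotone statistics, $\eta\le(1+\rho)/2$, where $1/\rho$ is the factor by which the interactions can grow before the density ceases to be normalizable (Theorem 4). The Gaussian attains equality.
- For the same models, the tail limits of full support form two explicit families (Theorem 5). An odd cycle in the limit graph forces the Hüsler–Reiss family, as in [7]. Bipartite graphs admit a second one.

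Our main tool is to exchange one coordinate between two independent samples. This device is used in entropic optimal transport under the name cyclical invariance [3]. We apply it between different thresholds of one distribution and sum the resulting inequalities along a geometric sequence.

## 2 Conditional Exponential Densities and Their Joint Tails

Let $X_s$ take values in an open interval $\mathcal X_s$, and let $B_s,C_s:\mathcal X_s\to\mathbb R$ be Borel functions. Let $\mathcal K$ be a family of nonempty subsets of $V$ that contains the singletons and is closed under taking nonempty subsets. The Expxorcist densities are

$$
f_\theta(x)\propto\exp\Big\{\sum_{K\in\mathcal K}\theta_K\prod_{s\in K}B_s(x_s)+\sum_{s\in V}C_s(x_s)\Big\}.\tag{1}
$$

The natural parameter space $\mathcal N$ is the convex set of those $\theta$ for which (1) is integrable.

The model is *pairwise* if $\mathcal K$ consists of the nodes and edges of $G$, with $\theta_{st}\ne0$ on $E$. We then write $\theta=(\theta_V,\theta_E)$. The MRF copula densities of [13, Eq. (11)] are pairwise models with increasing $B_s$, once the Jacobian is absorbed into $C_s$.

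**Notation:** Let $F_s$ be the CDF of $X_s$. Then $Y_s=-\log(1-F_s(X_s))$ is standard exponential and is a strictly increasing function of $X_s$. Write $Z_s=B_s(X_s)=q_s(Y_s)$, which defines $q_s$, and put $q(y)=(q_s(y_s))_{s\in V}$. For some $\sigma$-finite measures $\mu_s$, the law of $Y$ is

$$
\mathbb P(dy)=\exp\Big\{\sum_{K\in\mathcal K}\theta_K\prod_{s\in K}q_s(y_s)\Big\}\prod_{s\in V}\mu_s(dy_s).\tag{2}
$$

The natural parameter of the conditional law at node $s$ is $H_s(Z)$, where $H_s(z)=\sum_{K\ni s}\theta_K\prod_{j\in K\setminus s}z_j$.

**Definition 1.** *For $s\ne t$, the coefficient of tail dependence is $\eta_{st}=1/\kappa_{st}$, where*

$$
\kappa_{st}=\limsup_{u\to\infty}\,-\frac1u\log\mathbb P(Y_s>u,\ Y_t>u)\in[1,\infty].
$$

*The pair is tail dependent if $\chi_{st}=\lim_{u\to\infty}\mathbb P(Y_t>u\mid Y_s>u)$ exists and is positive.*

This agrees with the coefficient of Ledford and Tawn [8] whenever theirs exists. Independence gives $\eta_{st}=1/2$, and tail dependence gives $\eta_{st}=1$. Lower and mixed tails are covered by reflecting coordinates.

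## 3 Tail Properties in the Interior of the Parameter Space

Our first result needs a single assumption. All proofs are in the Appendix.

**Assumption 1.** *The parameter $\theta$ lies in the interior of $\mathcal N$.*

**Theorem 2.** *Under Assumption 1, $\eta_{st}<1$ for all $s\neq t$.*

The interactions may have any order, the statistics may be any Borel functions, and $s,t$ need not be adjacent. The boundary of a convex set is Lebesgue null, so we obtain the following.

**Corollary 3.** *For fixed statistics and base measures, the parameters at which some pair is tail dependent form a null set. If the exponential family is regular, that is, if $\mathcal N$ is open, there are no such parameters.*

To say how far $\eta_{st}$ is from one, we measure the interactions of a pairwise model against the largest ones that its base measures allow:

$$
\rho=\inf\big\{\tau>0:\ (\theta'_V,\ \theta_E/\tau)\in\mathcal N\ \text{ for some }\theta'_V\in\mathbb R^p\big\}.\tag{3}
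$$

Assumption 1 gives $\rho<1$. For a Gaussian with precision matrix $I-\Theta$, where $\Theta$ has zero diagonal, $\rho$ is the largest eigenvalue of $\Theta$. For $p=2$ this is the absolute correlation.

We call $B_s$ *eventually monotone* if $q_s$ is monotone on some half-line $(u_0,\infty)$.

**Theorem 4.** *Suppose that a pairwise model satisfies Assumption 1 and that $B_s$ and $B_t$ are eventually monotone. Then*

$$
\eta_{st}\le\frac{1+\rho}{2}.\tag{4}
$$

*If equality holds and $\rho>0$, then $|q_s(u)|=u^{1/2+o(1)}$ and $|q_t(u)|=u^{1/2+o(1)}$ as $u\to\infty$.*

The bivariate Gaussian with correlation $\rho$ attains (4) for every $\rho\in(0,1)$. The second statement says that any model attaining the bound has the Gaussian growth exponent in the quantiles of both statistics. The bound does not depend on the dimension, the graph or the signs of the interactions. The statistics at the other nodes are unrestricted.

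**Discussion on Definition 1:** The upper limit matters, because irregular base measures can create dependence at isolated thresholds. Take $p=2$, $\mathcal X_s=(1,\infty)$, $\theta_V=0$ and $\theta_{12}=3/4$. On $[k,k+1)$ let $B_s=k!$ and $C_s=-(k!)^2/2$. Assumption 1 holds. The square $[k,k+1)^2$ has weight $e^{-(k!)^2/4}$, while the rest of $\{x_1\ge k\}$ has weight $e^{-(1/2-o(1))(k!)^2}$. Hence $\mathbb P(X_2\ge k\mid X_1\ge k)\to1$. Theorem 2 shows that this behavior cannot persist at all large thresholds.

## 4 Connections to Extremal Graphical Models

We now turn to what can happen on the boundary. Define measures on $\mathbb R^p$ by

$$
\Lambda_u(A)=e^u\,\mathbb P(Y-u\mathbf 1\in A).
$$

We call $\Lambda$ a *regular tail limit* if $\Lambda_u\to\Lambda$ vaguely as $u\to\infty$, each marginal of $\Lambda$ is $e^{-y}dy$, and $\Lambda$ has full support. Thus $\Lambda$ is the exponent measure of extreme value theory on the logarithmic scale. These conditions are weaker than those of [5], where $\Lambda$ is assumed to have a positive continuous density.

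Let $\psi_\xi(d)=(e^{\xi d}-1-\xi d)/\xi^2$ for $\xi\neq0$, and $\psi_0(d)=d^2/2$. Note that $\psi_\xi(d)=\psi_{-\xi}(-d)$.

**Theorem 5.** *Suppose that a pairwise model with eventually monotone statistics has a regular tail limit $\Lambda$. Then there is a connected graph $G'=(V,E')$, with $E'\subseteq E$, such that*

$$
\Lambda(dy)\propto\exp\Big\{-\sum_{s\in V}c_sy_s-\sum_{st\in E'}w_{st}\,\psi_{\xi_s}(y_s-y_t)\Big\}\,dy,\tag{5}
$$

*where $\sum_sc_s=1$, and where $w_{st}\ne0$ and $\xi_s+\xi_t=0$ for all $st\in E'$. Either $E'=E$, or $E'$ is the set of edges leaving an independent set of $G$.*

*Conversely, every measure of the form (5) with marginals $e^{-y}dy$ is the regular tail limit of an exponential family MRF copula with graph $G'$.*

Since $G'$ is connected, there are two cases.

**Hüsler–Reiss limits:** If all $\xi_s$ vanish, the differences $y_t-y_1$ are jointly Gaussian given $y_1$. The marginal constraints fix their means, and (5) is the Hüsler–Reiss graphical model of [5]. This is the only case when $G'$ contains an odd cycle.

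**Bipartite limits:** Otherwise $G'$ is bipartite, and $\xi_s$ equals some $\xi>0$ on one side and $-\xi$ on the other. The edge potential is that of the Toda lattice [14].

Such limits exist for every $\xi>0$ on every connected bipartite graph, including the chains and grids used in [13]. Indeed, $\psi_\xi$ grows at least linearly in both directions, so for large positive weights the marginals of (5) are finite multiples of $e^{-y}dy$. Translating the coordinates normalizes them and preserves the form (5).

## 5 Examples

**Models with $\rho=0$:** Suppose that the interactions can be scaled up without limit. This holds for the exponential graphical model [15], where $B_s(x)=x$ on $(0,\infty)$, $C_s=0$ and all parameters are negative. It also holds for $B_s(x)=x$ and $C_s(x)=-|x|^\gamma$ on $\mathbb R$ with $\gamma>2$. Theorem 4 then gives $\eta_{st}\le1/2$, the value under independence, however strong the interactions are.

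**The truncated Gaussian:** Let $p=2$, $B_s(x)=x$ and $C_s(x)=-x^2/2$ on $(0,\infty)$, with $\theta_1=\theta_2=-1/2$. For $0<\theta_{12}<1$ we have $\eta_{12}\le(1+\theta_{12})/2$. At $\theta_{12}=1$ the density is proportional to $\exp\{-(x_1-x_2)^2/2-(x_1+x_2)/2\}$, which is still integrable. The construction in Appendix C shows that its tail limit is Hüsler–Reiss, with $\chi_{12}=2-2\Phi(1/2)\approx0.62$.

**A gamma limit:** Take $p=2$, $\xi_1=1$ and $c=(0,1)$ in (5). Then $e^{y_1-y_2}$ is gamma distributed with shape $w_{12}>0$ and mean one. This bivariate case is a limiting form of the scaled Dirichlet model [2]. For $w_{12}=1$ it has $\chi_{12}=1-e^{-1}$.

## 6 Conclusion

Freeing the sufficient statistics and base measures does not remove the main tail limitation of the Gaussian copula. In the interior of the parameter space there is no tail dependence, and among MRF copulas the Gaussian is extremal. Modeling simultaneous extremes requires boundary parameters, where the regular limits are exactly those in (5). We leave open the sharp analogue of (4) for three or more simultaneous exceedances, and the classification of limits that are not regular.

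# Appendix

## A Exchanging a Coordinate

Fix $s\ne t$. Write $T_u=\{y:y_s>u,\ y_t>u\}$ and $\kappa=\kappa_{st}$, and define

$$
D_j(z,z')=(z_j-z'_j)\big(H_j(z)-H_j(z')\big).
$$

**Lemma 1.** *Let $u\ge0$ and $j\in\{s,t\}$, and let $A\subseteq T_u$ and $A'$ be Borel sets. If $D_j(q(y),q(y'))\le d$ on $A\times A'$, then $\mathbb P(A)\mathbb P(A')\le e^{d-2u}$.*

*Proof.* By symmetry take $j=s$. Let $\sigma(y,y')$ exchange $y_s$ and $y'_s$. This map preserves two copies of the product measure in (2). The density of $\mathbb P\otimes\mathbb P$ at $(y,y')$ equals $e^{D_s(q(y),q(y'))}$ times its density at $\sigma(y,y')$. Finally, $\sigma(A\times A')\subseteq\{y_t>u\}\times\{y'_s>u\}$, a set of probability $e^{-2u}$. ∎

The next lemma represents each tail event by a single point.

**Lemma 2.** *Suppose that Assumption 1 holds and $\kappa<\infty$. Let $A_u\subseteq T_u$ satisfy $\mathbb P(A_u)\ge\mathbb P(T_u)/2$, and let $z^0$ be a point in the support of $Z$. For large $u$ there are points $y^u\in A_u$, with $z^u=q(y^u)$, such that:*

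*(a) $u<y^u_j\le\kappa u+o(u)$ for $j\in\{s,t\}$.*

*(b) $g(z^u)\le\kappa u+o(u)$ for every polynomial $g$ of degree at most $p$ with $\mathbb Ee^{g(Z)}<\infty$. In particular $z^u_j$, $H_j(z^u)$ and $z_j^uH_j(z^u)$ are $O(u)$ for all $j$.*

*(c) $D_j(z^u,z^{\lambda u})\ge(2-\kappa-\kappa\lambda)u-o(u)$ for $j\in\{s,t\}$ and each fixed $\lambda\in[0,1)$.*

*Proof.* Assumption 1 gives $\delta>0$ such that $\mathbb E\exp(\pm\delta\prod_{j\in K}Z_j)<\infty$ for all $K\in\mathcal K$. So $\mathbb P(\|Z\|_\infty>u^2)=O(e^{-\delta u^2})$, which is negligible against $\mathbb P(A_u)\ge e^{-\kappa u-o(u)}$.

Cover $[-u^2,u^2]^p$ by polynomially many cubes of side $u^{-2p}$. For one of them, the set $A_u^*$ of those $y\in A_u$ with $q(y)$ in the cube satisfies

$$
\mathbb P(A^*_u)\ge e^{-\kappa u-o(u)}.
$$

A fixed polynomial of degree at most $p$ has gradient $O(u^{2p-2})$ in this region. It therefore varies by $o(1)$ over a cube of side $O(u^{-2p})$.

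The event $\max(Y_s,Y_t)>\log(4/\mathbb P(A_u^*))$ has probability at most $\mathbb P(A^*_u)/2$. Choosing $y^u\in A^*_u$ outside it gives (a).

The bound $\mathbb P(A_u^*)\,e^{g(z^u)-o(1)}\le\mathbb Ee^{g(Z)}$ gives (b). Its last assertion follows by taking $g=\pm\delta\prod_{j\in K}z_j$, since $\mathcal K$ is closed under nonempty subsets.

For $\lambda>0$, part (c) is Lemma 1 applied to $A^*_u$ and $A^*_{\lambda u}$, because $D_j$ is a polynomial of degree at most $p$. For $\lambda=0$, apply Lemma 1 to $A_u^*$ and $\{\|Z-z^0\|_\infty<\varepsilon\}$, whose probability is a positive constant. By (b), on the product of these sets $D_j\le D_j(z^u,z^0)+L\varepsilon u+o(u)$, with $L$ independent of $\varepsilon\le1$. Now let $\varepsilon\downarrow0$. ∎

We also use the Cauchy–Schwarz inequality in the following form. If $\zeta_0\le\dots\le\zeta_n$ and $h_0\le\dots\le h_n$, then

$$
\sqrt{(\zeta_n-\zeta_0)(h_n-h_0)}\ \ge\ \sum_{k=1}^n\sqrt{(\zeta_k-\zeta_{k-1})(h_k-h_{k-1})}.\tag{6}
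$$

## B Tail Properties in the Interior

### B.1 Proof of Theorem 2

Suppose that $\kappa=1$, and apply Lemma 2 with $A_u=T_u$. By (b) there is $L>0$ such that $D_s(z^v,z^0)\le Lv$ for all large $v$. Fix an integer $N>8L$ and consider the planar points

$$
(\zeta_i,h_i)=\big(z_s^{iu/N},\,H_s(z^{iu/N})\big),\qquad i=0,\dots,N.
$$

By (c), for large $u$ and all $i>k$,

$$
(\zeta_i-\zeta_k)(h_i-h_k)\ge\frac{(i-k)u}{N}-o(u)\ge\frac{u}{2N}.
$$

The points are therefore totally ordered in the coordinatewise order. At least $N/2$ of them lie on the same side of $(\zeta_0,h_0)$. By (6), the farthest of these satisfies

$$
(\zeta_i-\zeta_0)(h_i-h_0)\ge\Big(\frac N2\Big)^2\frac u{2N}=\frac{Nu}8>Lu.
$$

This contradicts the choice of $L$. ∎

### B.2 Proof of Theorem 4

We first show that the nodes other than $s,t$ cannot cancel a large interaction at $s$ and $t$.

**Lemma 3.** *Under Assumption 1, for each node $j$ there are a constant $R$ and an event $\mathcal G_j$, with $\mathbb P(\mathcal G_j\mid Y_{-j})\ge1-1/(2p)$, that have the following property. For every $M>0$ there is a constant $L_M$ such that*

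$$
Z_jH_j(Z)\ge M|Z_j|-2R\,|H_j(Z)|-L_M\quad\text{on }\mathcal G_j.
$$

*Proof.* Given $Y_{-j}$, the law of $Y_j$ is proportional to $e^{hq_j}\mu_j$ with $h=H_j(Z)$. Let $\mathcal D$ be the interval of those $h$ for which this measure is finite. Since $\mathbb Ee^{\pm\delta Z_j}<\infty$, we have $H_j(Z)\pm\delta\in\mathcal D$ almost surely. Hence the closed support $\mathcal H$ of $H_j(Z)$ lies in $\mathcal D$.

For $h\in\mathcal D$, let $l(h)$ and $m(h)$ be the quantiles of $Z_j$ under this law at levels $1/(4p)$ and $1-1/(4p)$. Both are finite, and they are nondecreasing in $h$ by the monotone likelihood ratio property. Put

$$
\mathcal G_j=\{H_j\in\mathcal H,\ \ l(H_j)\le Z_j\le m(H_j)\}.
$$

Fix $h_0\in\mathcal H$ and let $R=\max(|l(h_0)|,|m(h_0)|)$. It suffices to treat $M\ge|h_0|$. On $\mathcal G_j$ there are three cases.

- If $H_j>M$, then $Z_j\ge-R$. So $Z_j\ge|Z_j|-2R$, and $Z_jH_j\ge M|Z_j|-2R|H_j|$.
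- If $H_j<-M$, then $Z_j\le R$, and the same bound follows.
- If $H_j$ lies in the compact set $\mathcal H\cap[-M,M]$, then $Z_j$ is bounded, and a large $L_M$ suffices. ∎

We now prove the theorem. Replacing $B_s$ by $-B_s$ and changing the signs of the parameters at $s$ leaves the law and $\rho$ unchanged. So we may take $q_s$ and $q_t$ to be eventually nondecreasing.

If $\kappa\ge2$, then (4) holds, and it is strict when $\rho>0$. By Theorem 2 we may therefore write

$$
\kappa=\frac2{1+r},\qquad0<r<1,
$$

and we must show that $r\le\rho$.

Let $A_u=T_u\cap\bigcap_{j\ne s,t}\mathcal G_j$. For $j\neq s,t$ the event $T_u$ is determined by $Y_{-j}$, so a union bound gives $\mathbb P(A_u)\ge\mathbb P(T_u)/2$. Take the points of Lemma 2 at the levels $u_k=r^{-2k}$, and set

$$
\zeta_k=z_s^{u_k},\qquad h_k=H_s(z^{u_k}),\qquad W_k=\frac12\sum_{j\in\{s,t\}}z_j^{u_k}H_j(z^{u_k}).
$$

**(a) Lower bound on $W_k$:** We have $2-\kappa-\kappa r^2=\kappa r(1-r)$. So Lemma 2(c) with $\lambda=r^2$ gives

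$$
(\zeta_k-\zeta_{k-1})(h_k-h_{k-1})\ge\big(\kappa r(1-r)-o(1)\big)u_k.\tag{7}
$$

Since $\kappa r^2<1$, Lemma 2(a) gives, for large $k$,

$$
y_s^{u_{k-1}}<u_k<y_s^{u_k}.\tag{8}
$$

Hence $\zeta_k\ge\zeta_{k-1}$, and both factors in (7) are positive for all $k$ beyond some $k_0$. Each factor is $O(u_k)$ by Lemma 2(b), so each is also bounded below by a positive constant. Thus $\zeta_k\to\infty$ and $h_k\to\infty$, and $\zeta_kh_k\sim(\zeta_k-\zeta_{k_0})(h_k-h_{k_0})$.

Combining (6), (7) and $\sum_{k_0<i\le k}\sqrt{u_i}\sim\sqrt{u_k}/(1-r)$, we obtain

$$
\liminf_{k\to\infty}\frac{\zeta_kh_k}{u_k}\ge\frac{\kappa r}{1-r}.\tag{9}
$$

The same argument applies at $t$. So $W_k$ satisfies the same lower bound, and $|z_s^{u_k}|+|z_t^{u_k}|=o(W_k)$.

**(b) Upper bound on $W_k$:** Let $\tau<1$ belong to the set in (3). Put $\epsilon=1/\tau-1$ and $Q(z)=\sum_{ij\in E}\theta_{ij}z_iz_j$. Then $\mathbb Ee^{\epsilon Q(Z)+\ell(Z)}<\infty$ for some linear function $\ell$. Also $2Q(z)=\sum_jz_jH_j(z)-\sum_j\theta_jz_j$. By Lemma 2(b) there is a constant $L$ such that, at $z=z^{u_k}$,

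$$
\frac\epsilon2\sum_{j\in V}z_jH_j(z)-L\|z\|_1\le\kappa u_k+o(u_k).\tag{10}
$$

Each $H_j$ is affine, so Lemma 3 gives

$$
\sum_{j\ne s,t}z_jH_j(z)\ge M\sum_{j\ne s,t}|z_j|-L'\|z\|_1-O(1),
$$

where $L'$ does not depend on $M$. Choose $M>L'+2L/\epsilon$. The left side of (10) is then at least $\epsilon W_k-O(1+|z_s|+|z_t|)$, which equals $(\epsilon-o(1))W_k$.

Therefore $\limsup W_k/u_k\le\kappa\tau/(1-\tau)$. Taking the infimum over $\tau$ gives

$$
\limsup_{k\to\infty}\frac{W_k}{u_k}\le\frac{\kappa\rho}{1-\rho}.\tag{11}
$$

Together with part (a), this yields $r\le\rho$, which is (4).

**(c) The case of equality:** Suppose that $r=\rho$. Then (9), its counterpart at $t$, and (11) give $\zeta_kh_k\sim\kappa\rho\,u_k/(1-\rho)$.

Put $a_k=\zeta_{k-1}/\zeta_k$ and $b_k=h_{k-1}/h_k$, so that $a_kb_k\to\rho^2$. Dividing (7) by $\zeta_kh_k$ gives $(1-a_k)(1-b_k)\ge(1-\rho)^2-o(1)$, and hence $a_k+b_k\le2\rho+o(1)$. It follows that $(\sqrt{a_k}-\sqrt{b_k})^2\to0$, so $a_k\to\rho$.

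Thus $\log\zeta_k\sim k\log(1/\rho)=\frac12\log u_k$. By (8), $\zeta_{k-1}\le q_s(u_k)\le\zeta_k$. Monotonicity now gives $q_s(u)=u^{1/2+o(1)}$, and likewise for $t$. ∎

## C Proof of Theorem 5

As before, take every $q_s$ to be eventually nondecreasing. Define

$$
b_{s,u}(y)=q_s(u+y)-q_s(u),\qquad g_u(y)=\sum_{st\in E}\theta_{st}\,b_{s,u}(y_s)\,b_{t,u}(y_t).
$$

By (2), $\Lambda_u=e^{g_u}\nu_u$ for a product measure $\nu_u$.

**(a) The interactions stay bounded:** Fix $R>0$ and $st\in E$, and let $\omega_j=q_j(u+R)-q_j(u-R)$. Let $I_+=(R,R+1)$ and $I_-=-I_+$.

Let $A$ be the box with side $I_-$ at those neighbors $j$ of $s$ that have $\theta_{sj}>0$, and side $I_+$ at all other nodes, including $s$. Let $A'=-A$. For large $u$, monotonicity gives $D_s\le-|\theta_{st}|\omega_s\omega_t$ on $(A+u\mathbf1)\times(A'+u\mathbf1)$. Lemma 1 at level $u-R-1$ yields

$$
\Lambda_u(A)\Lambda_u(A')\le\exp\{2R+2-|\theta_{st}|\,\omega_s\omega_t\}.
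$$

The lower limit of the left side is at least $\Lambda(A)\Lambda(A')>0$. So $\omega_s\omega_t$ is bounded as $u\to\infty$.

**(b) The limit is pairwise:** On $[-R,R]$, the functions $b_{s,u}/\omega_s$ are nondecreasing and bounded by one in absolute value. We read them as zero if $\omega_s=0$. By Helly's theorem and a diagonal argument, there is a sequence $u_n\to\infty$ along which, for every integer $R$, these functions converge pointwise and the products $\omega_s\omega_t$, $st\in E$, converge.

Each edge term of $g_{u_n}$ then converges pointwise to a function $g_{st}$. Let $g=\sum_{st\in E}g_{st}$, and let $E'$ be the set of edges with $g_{st}\not\equiv0$.

A nonzero pointwise limit of products of two univariate functions is again such a product. For $st\in E'$, its factor in $y_s$ is a nonzero limit of multiples of $b_{s,u_n}$, and any two such limits are proportional. Hence

$$
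g_{st}(y_s,y_t)=\gamma_{st}\,\beta_s(y_s)\,\beta_t(y_t),\qquad st\in E',
$$

where $\gamma_{st}\ne0$ and each $\beta_s$ is nondecreasing, nonconstant and zero at the origin.

The functions $g_{u_n}$ are locally uniformly bounded by (a). By monotonicity, $g_{u_n}(y^n)\to g(y)$ whenever $y^n\to y$ and $y$ avoids a certain countable family of hyperplanes $\{y_s=\text{const}\}$. These hyperplanes, and the boundaries of boxes, are $\Lambda$-null. The extended continuous mapping theorem therefore gives $\nu_{u_n}(A)\to\nu(A)$ for every bounded box $A$, where $\nu=e^{-g}\Lambda$.

Let $J=[0,1]$, and let $J_s(I)$ be the box $J^p$ with its $s$-th side replaced by the interval $I$. The identity

$$
\nu_{u_n}\Big(\prod_sI_s\Big)\,\nu_{u_n}(J^p)^{p-1}=\prod_s\nu_{u_n}\big(J_s(I_s)\big)
$$

passes to the limit, and $\nu(J^p)>0$. So $\nu$ is a product of locally finite measures $\nu_s$, and $\Lambda=e^g\prod_s\nu_s$. Each $\nu_s$ has the same null sets as the corresponding marginal of $\Lambda$. Thus $\nu_s=e^{\phi_s(y)}dy$ for a finite Borel function $\phi_s$.

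**(c) Homogeneity:** We use the following fact twice. If every translation multiplies a nonzero locally finite measure on $\mathbb R$ by a constant, then the measure is proportional to $e^{\xi y}dy$ for some $\xi$. Indeed, the constant is a continuous multiplicative function of the shift, hence an exponential, and dividing by that exponential leaves a translation invariant measure.

From $\Lambda_u(A+v\mathbf1)=e^{-v}\Lambda_{u+v}(A)$ we get $\Lambda(A+v\mathbf1)=e^{-v}\Lambda(A)$. So for each $v$, the function $g(y+v\mathbf1)-g(y)$ is almost everywhere a sum of univariate functions.

Take mixed differences in $y_s$ and $y_t$, for $st\in E'$. They show that the product of Stieltjes measures $d\beta_s\otimes d\beta_t$ is invariant under diagonal translations. Translation therefore multiplies its two factors by reciprocal constants. By the fact above, $d\beta_s\propto e^{\xi_sy}dy$ and $\xi_s+\xi_t=0$.

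Consequently $\partial_s\partial_tg_{st}=w_{st}e^{\xi_s(y_s-y_t)}$ for some $w_{st}\ne0$. So $g_{st}$ differs from $-w_{st}\psi_{\xi_s}(y_s-y_t)$ by smooth univariate functions, which we absorb into the $\phi_s$. Homogeneity now reads

$$
\sum_s\big(\phi_s(y_s+v)-\phi_s(y_s)\big)=-v\quad\text{for almost every }y.
$$

Each summand is therefore almost everywhere constant. The same fact gives $e^{\phi_s(y)}\propto e^{-c_sy}$, with $\sum_sc_s=1$. This proves (5).

**(d) The graph $G'$:** Suppose that $G'$ had a component not containing node 1. Translating the coordinates in that component by $v$ would multiply the density by an exponential in $v$. Integrating over $v\in\mathbb R$ would give $\Lambda(y_1>0)=\infty$. So $G'$ is connected.

Let $\alpha_s=b_{s,u_n}(1)\ge0$. For $st\in E$ the product $\alpha_s\alpha_t$ converges. Since the $\beta_s$ are strictly increasing, its limit is positive exactly when $st\in E'$.

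If $E'\ne E$, then some $\alpha_s$ tends to zero along a subsequence. Following the edges of $G'$, the $\alpha_j$ then tend alternately to $0$ and to $\infty$. The set $U=\{j:\alpha_j\to\infty\}$ is independent in $G$, and every edge of $E'$ leaves it.

Conversely, let $st\in E$ leave $U$. Its ends are joined by a path of odd length in $G'$. Multiplying and dividing the edge products alternately along this path gives $\alpha_s\alpha_t$, which thus has a positive limit. So $st\in E'$.

**(e) The converse:** Let $\Lambda$ have the form (5) and marginals $e^{-y}dy$. Put $m=\Lambda((0,\infty)^p)\in(0,1]$, and let $X$ have the law $\Lambda/m$ restricted to $(0,\infty)^p$. This is a pairwise model on $G'$ with $\theta_{st}=w_{st}$ and the smooth increasing statistics $B_s(x)=\int_0^xe^{\xi_sv}\,dv$. It is therefore an MRF copula model.

By homogeneity, as $x\to\infty$,

$$
\mathbb P(X_s>x)=\frac{e^{-x}}m\,\Lambda\big(y_s>0,\ y_j>-x\text{ for all }j\big)=\frac{e^{-x}}m\,(1+o(1)).
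$$

So $Y_s=X_s+\log m+o(1)$ as $X_s\to\infty$.

Let $\varphi$ be continuous with compact support, and substitute $X=y+(u-\log m)\mathbf1$. For large $u$ this gives

$$
\int\varphi\,d\Lambda_u=\int\varphi\big(y+o(1)\big)\,\Lambda(dy).
$$

The integrand vanishes outside a fixed compact set, on which the $o(1)$ is uniform. Hence $\Lambda_u\to\Lambda$ vaguely. ∎
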